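# A Memoryless Local CBF Filter Preserves Attack Resilience for All Fully Actuated Heterogeneous Teams If and Only If It Is Hierarchical

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe and attack-resilient multi-agent controller can be assembled from two modules: a resilient controller for each agent, and a control barrier function (CBF) filter that edits the attacked commands to prevent collisions. This paper determines which filters make that construction valid. We consider $N$ fully actuated followers in $\mathbb R^n$, $n\ge2$. The filters are continuous and memoryless, use relative positions, treat distant clusters separately, and pass slow commands and those of isolated followers. Such a filter preserves uniformly ultimately bounded containment under exponentially unbounded false data injection, for every choice of resilient controllers, if and only if it is hierarchical. This means that the followers have a fixed ranking, and the correction applied to the highest member of each cluster is bounded independently of the commands. Every anonymous filter and every weighted minimum-norm filter in the class therefore fails. We construct a hierarchical filter in closed form and show that two costs are unavoidable. The information range must exceed $(N-1)d_s$, where $d_s$ is the safety distance. Controllers with overshoot $\mu>1$ and a large ultimate bound $b$ have worst-case filtered error $\mu^{N-1}b+O(1)$. Both limits are attained.

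## I. Introduction

In containment control, a team of followers must gather in the convex hull of several leaders. When the followers are vehicles, they must do so without colliding, even if their commands are corrupted by false data injection (FDI). It is attractive to meet these requirements separately. Each vehicle keeps a resilient controller designed for its own dynamics, and a common CBF filter [2], [3] edits the commands when vehicles come close.

Wang, Rajabinezhad, Panagou and Zuo [1] proposed this architecture for the safety-aware and attack-resilient (SAAR) control of heterogeneous multi-agent systems under exponentially unbounded FDI (EU-FDI) attacks. Their stability argument treats the filter's correction as a bounded perturbation of each follower. However, a correction has to cancel the closing speed of two commands, so it can be as large as a neighbor's control effort. The filter thus closes a feedback loop between controllers that were designed separately. This raises a basic question: *which filters preserve resilience, whatever resilient controllers the followers use?*

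Two approaches to inter-agent avoidance are in common use. The first shares the responsibility among the agents [3]–[5]. The second assigns priorities [6], [7], as does the sequential quadratic program (QP) of [1]. CBF-based QPs are known to create undesired equilibria and deadlocks [8], [9], and even unbounded trajectories [10], [11]. Conditions for stability and divergence have recently been obtained for linear loops with affine constraints [12]–[14]. These results analyze a prescribed filter. For EU-FDI attacks, [15] designs resilience and safety jointly for a single system. We know of no earlier characterization of the multi-agent filters that work with all resilient controllers.

We give one for fully actuated followers and the continuous, memoryless, local filters of Definition 2. As in [1], attacks enter before the filter. The contributions are as follows.

- A filter preserves resilience if and only if it is hierarchical (Theorem 1). A ranking, which serves in [1] as an order of computation, is therefore forced. The statement resembles Arrow's dictatorship theorem [16], although the proof is unrelated.
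- A locally Lipschitz hierarchical filter is given in closed form (Lemma 1). It is defined at every safe state and for every command. With a distributed observer, it solves the SAAR problem (Corollary 2).
- A resilience-preserving filter with information range $\varrho$ exists exactly when $\varrho>(N-1)d_s$ (Theorem 2). Every resilience-preserving filter amplifies a large ultimate bound by the worst-case factor $\mu^{N-1}$, to leading order, where $\mu>1$ is the individual overshoot (Theorem 3).
- The need for a ranking does not come from unbounded gains. It persists for time-invariant, speed-limited controllers under bounded attacks (Theorem 4).

## II. Preliminaries and Problem Formulation

The norm $\|\cdot\|$ is Euclidean, $\hat p=p/\|p\|$, and $B^+$ is a right inverse of $B$. The followers $\mathscr F=\{1,\dots,N\}$ and the leaders $\mathscr L$ have states in $\mathbb R^n$ and obey

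$$\dot x_i=A_ix_i+B_iu_i,\quad i\in\mathscr F,\qquad \dot x_r=Sx_r,\quad r\in\mathscr L.\tag{1}$$

**Assumption 1.** The leader trajectories are fixed and bounded, say $\|x_r(t)\|\le\ell$. In the fixed communication digraph, every follower can be reached from some leader.

**Assumption 2.** $n\ge2$, $N\ge2$, every $B_i$ has full row rank, and the inputs are unconstrained.

**Assumption 3.** Every attack signal $\gamma$ is measurable and satisfies $\|\gamma(t)\|\le ce^{\kappa t}$ for some unknown $c,\kappa\ge0$. The pair $(c,\kappa)$ is called an *envelope*.

The digraph is used only in Corollary 2. The simulated followers of [1] satisfy the rank condition.

For a trajectory $p(t)$, let $\varepsilon(t)$ be its distance to the leaders' convex hull, and write $\varepsilon_i$ when $p=x_i$. Then $|\varepsilon-\|p\||\le\ell$. Hence the $\varepsilon_i$ are uniformly ultimately bounded (UUB) exactly when the containment error of [1] is.

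Follower $i$ computes $u_i^r(t,x_i)$, where the time dependence may include an observer state. The attacker turns this into $\bar u_i=u_i^r+\gamma_i^a$. The resulting velocity *command* is

$$v_i=A_ix_i+B_i\bar u_i=f_i(t,x_i)+\gamma_i(t),\tag{2}$$

where $f_i=A_ix_i+B_iu_i^r$ and $\gamma_i=B_i\gamma_i^a$. We call $f_i$ a *loop*. Loops are measurable in $t$, continuous in the state, and bounded on bounded sets. By Assumption 2, every follower can realize every loop.

**Definition 1.** A loop $f$ is *resilient* if, for every envelope, there are a constant $b$ and nondecreasing functions $G,T$ with the following property. Every solution of $\dot p=f(t,p)+\gamma$, on any interval $[s,t]\subset[0,\infty)$ and with $\gamma$ in the envelope, satisfies

$$\varepsilon(t)\le G(\varepsilon(s)),\qquad\text{and}\qquad \varepsilon(t)\le b\ \text{ if }\ t-s\ge T(\varepsilon(s)).\tag{3}$$

A resilient loop has *type $(\mu,b)$*, with $\mu\ge1$ and $b>0$, if for every envelope and all sufficiently large $s$, (3) holds with this $b$, with $G(r)=\max\{\mu r,b\}$, and with some $T$.

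Condition (3) is global uniform boundedness together with uniform ultimate boundedness [18].

Let $r_{ij}=\|x_i-x_j\|$. The safe set and the *gap* are

$$\mathcal S=\{x:\ r_{ij}>d_s\ \ \forall i\ne j\},\qquad g(x)=\min\Big\{\tfrac12,\ \min_{i\neq j}(r_{ij}-d_s)\Big\}.$$

Fix $\delta>0$ and radii $R>R_0>d_s>0$, and put $\Lambda=(N-1)R$. An *$r$-cluster* is a connected component of the graph with edges $\{i,j\}$ for $r_{ij}<r$. A *cluster* is an $R$-cluster, and its diameter is less than $\Lambda$. For velocities $w$, the CBF constraint of [1] reads

$$2(x_i-x_j)^\top(w_i-w_j)\ge-\delta(r_{ij}^2-d_s^2).\tag{4}$$

**Definition 2.** A *filter* is a continuous map $\Psi:\mathcal S\times\mathbb R^{nN}\to\mathbb R^{nN}$ with three properties.

- **(F1)** The output $w=\Psi(x,v)$ satisfies (4) whenever $r_{ij}\le R_0$.
- **(F2)** For some $\eta>0$, $\Psi(x,v)=v$ whenever $\max_i\|v_i\|\le\eta g(x)$. Also $\Psi_i(x,v)=v_i$ whenever $\{i\}$ is a cluster.
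- **(F3)** If $C$ is the cluster of $i$, then $\Psi_i(x,v)$ depends only on $C$, the relative positions within $C$, and the commands of $C$.

The *correction* of follower $i$ is $\Delta_i=\Psi_i(x,v)-v_i$.

A filter may depend on the followers' labels and input matrices, and it need not solve an optimization problem. The input $u_i=\bar u_i+B_i^+\Delta_i$ gives the closed loop

$$\dot x=\Psi(x,v),\qquad v_i=f_i(t,x_i)+\gamma_i(t).\tag{5}$$

Solutions are meant in the Carathéodory sense and need not be unique. By (F1),

$$r_{ij}^2(t)-d_s^2\ge e^{-\delta t}\big(\min\{r_{ij}^2(0),R_0^2\}-d_s^2\big).$$

Thus every compact $K\subset\mathcal S$ has a constant $c_K>0$ such that solutions starting in $K$ satisfy

$$g(x(t))\ge c_Ke^{-\delta t}.\tag{6}$$

Every filter therefore prevents collisions. The issue is containment.

**Definition 3 (Modular SAAR problem).** A filter *preserves resilience* if, for all resilient loops $f_1,\dots,f_N$ and every envelope, there is a bound $b'$ with the following property. For each compact $K\subset\mathcal S$ there is a time $T'$ such that all solutions of (5) from $K$, under all attacks in the envelope, exist on $[0,\infty)$ and satisfy $\max_i\varepsilon_i(t)\le b'$ for $t\ge T'$. The problem is to find all such filters.

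**Definition 4.** Given a ranking (a total order) of the followers, the *head* of a cluster is its highest-ranked member. A filter is *hierarchical* if there are a ranking and an $m\ge0$ such that

$$\|\Delta_i(x,v)\|\le g(x)^{-m}\quad\text{for all }v,\text{ whenever }i\text{ is a head at }x.\tag{7}$$

It is *strictly hierarchical* if, for some ranking, heads always have $\Delta_i=0$. Whenever a ranking is given, we label the followers so that larger indices rank higher.

## III. Main Results on SAAR Filter Design

### A. A hierarchical filter

For a nonempty $C\subset\mathscr F$, define

$$\theta_C(x,v)=\Bigg(\max\Big\{1,\ \max_{i\ne j\in C}\frac{-2(x_i-x_j)^\top(v_i-v_j)}{\delta(r_{ij}^2-d_s^2)}\Big\}\Bigg)^{-1},$$

with $\theta_C=1$ for a singleton. If $C$ is the $r$-cluster of $i$, put $w_i^r=\theta_Cv_i+(1-\theta_C)v_{\max C}$. The proposed filter is

$$\Psi_i^\star(x,v)=\frac1{R-R_0}\int_{R_0}^{R}w_i^r\,dr.\tag{8}$$

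Each $r$-cluster blends its commands toward that of its highest member. This is a continuous counterpart of priority inheritance in path finding [7]. Averaging over $r$ removes the jumps that would occur when clusters merge. The integral is a sum of at most $N$ terms.

**Lemma 1.** *The map $\Psi^\star$ is a locally Lipschitz, strictly hierarchical filter. It leaves $v$ unchanged if $v$ satisfies (4) for all pairs. Each $\Psi_i^\star$ is a convex combination of the commands in the cluster of $i$.*

***Proof:*** Let $r_{ij}\le R_0<r$. Then $i$ and $j$ share an $r$-cluster $C$, and $w_i^r-w_j^r=\theta_C(v_i-v_j)$ satisfies (4) by the choice of $\theta_C$. Averaging gives (F1).

If $v$ satisfies (4) for all pairs, every $\theta_C$ equals one and $\Psi^\star=v$. This happens when $\max_i\|v_i\|\le\delta g(x)/4$. For $r\le R$, every $r$-cluster lies in one cluster. This gives (F3) and the claim about convex combinations. A head is the highest member of each of its $r$-clusters, so its command is unchanged. This gives strict hierarchy and completes (F2).

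Each $\theta_C$ is locally Lipschitz. The $r$-clusters at $x$ and $x'$ coincide unless $r$ lies between $r_{ij}(x)$ and $r_{ij}(x')$ for some pair. These values of $r$ have measure $O(\|x-x'\|)$, and the integrand is bounded by $\max_j\|v_j\|$. Hence $\Psi^\star$ is locally Lipschitz. ∎

### B. Characterization of resilience-preserving filters

The next lemma passes bounds down a ranking.

**Lemma 2.** *Fix a ranking, and let $x$ solve (5) on $[s_0,t_1)$. Suppose every $\varepsilon_i$ satisfies (3) on each subinterval throughout which $i$ is a head, with common $G,T,b$ and $G(r)\ge r$. Let $\tilde G(r)=G(r+\Lambda)$, with iterates $\tilde G^k$. If $a\ge\max_i\varepsilon_i(s_0)$ and $a^*=\tilde G^N(a)$, then $\varepsilon_i\le a^*$ on $[s_0,t_1)$, and*

$$\varepsilon_i(t)\le\tilde G^{N-i}(b)\quad\text{for }t\ge s_0+(N-i+1)T(a^*).\tag{9}$$

***Proof:*** Whenever $i$ is not a head,

$$\varepsilon_i\le\max_{j>i}\varepsilon_j+\Lambda.\tag{10}$$

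The times at which $i$ is a head form a closed set. For such a time $t$, let $[s,t]\subset[s_0,t]$ be the largest interval ending at $t$ on which $i$ is a head. Either $s=s_0$, or (10) holds at $s$ by continuity. Follower $N$ is always a head. Downward induction with (3) therefore gives $\varepsilon_i\le\tilde G^{N-i+1}(a)\le a^*$.

We also prove (9) by downward induction. If $i$ is not a head at $t$, use (10). If it is a head and $t-s\ge T(a^*)$, then $\varepsilon_i(t)\le b$. Otherwise $s>s_0+(N-i)T(a^*)$. In that case $i<N$, and (10) gives $\varepsilon_i(s)\le\tilde G^{N-i-1}(b)+\Lambda$. Now apply (3). ∎

For necessity, we first build a motion of the team and then find resilient loops that produce it.

A *run* is a pair $(x,v)$ with $v$ piecewise continuous and $\dot x=\Psi(x,v)$. A configuration is *spread* if all $r_{ij}\ge R$. By (F2), every piecewise smooth path through spread configurations is a run with zero correction, at any speed.

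Any two spread configurations outside a ball centered at the origin can be joined by such a path outside that ball. Indeed, distinct points in $\mathbb R^n\setminus\{0\}$ can be rearranged without meeting, since $n\ge2$. Dilate this rearrangement by a large factor, and join its ends to the given configurations by dilations.

**Lemma 3.** *Every filter has a constant $c_0$ with the following property. Let $D$ be the cluster of $i$ at $x\in\mathcal S$, and let $v_D$ be any commands. Let the other followers be parked, meaning at rest and at distance at least $R+1$ from each other and from the ball of radius $c_0$ about $x_i$. Then there is a run, called an excursion, that keeps $D$ in this ball and does the following:*

1. *It goes from a spread configuration to $x$ in time at most $c_0\log(1/g(x))$.*
2. *It applies $v_D$ for an arbitrarily short positive time, called the burst.*
3. *It returns to its initial configuration.*

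*All corrections vanish outside the burst.*

***Proof:*** Write $g=g(x)$, and place $j\in D$ at $x_i+(1+\sigma)(x_j-x_i)$ for $0\le\sigma\le R/d_s$. This configuration is spread at $\sigma=R/d_s$. Its gap is at least

$$\min\{1/2,\ g+\sigma d_s\}\ge\frac{g+\sigma d_s}{1+2R}.$$

Decrease $\sigma$ to zero according to

$$\dot\sigma=-\frac{\eta(g+\sigma d_s)}{\Lambda(1+2R)}.$$

By (F2), this motion is uncorrected. Its duration is a constant times $\log(1+R/g)$, which is at most $c_0\log(1/g)$ for a suitable $c_0$, because $g\le1/2$. Peano's theorem provides the burst. After a short burst, return slowly to $x$ along a line segment and reverse the first motion. Enlarge $c_0$ so that the ball contains these paths. ∎

The next lemma is the main step. A follower that repeatedly receives large outward corrections can be given a resilient loop that reproduces its commands.

**Lemma 4.** *Let $q:[0,\infty)\to\mathbb R^n$ be locally Lipschitz with $\|q\|\ge3$, and let $v$ be measurable and locally bounded. Let $I_k=[t_k,t_k+\tau_k]$ be disjoint intervals, called kicks, with $t_k\uparrow\infty$ and $0<\tau_k\le1$. Suppose*

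$$\hat q^\top(\dot q-v)\ge L_k>0\ \text{ a.e. on }I_k,\qquad L_ke^{-\kappa t_k}\to\infty\ \text{ for every }\kappa.\tag{11}$$

*The case of no kicks is also allowed. Then there is a loop $f$, locally Lipschitz in $p$, with*

$$f(t,q(t))=v(t),\qquad p^\top f(t,p)\le\|p\|\,\|v(t)\|,\tag{12}$$

*and the following property. For every envelope there is an $s_0$ such that each solution of $\dot p=f+\gamma$ starting at a time $s\ge s_0$ satisfies*

$$\|p(t)\|\le\max\{e^{-(t-s)}\|p(s)\|,\,1\}\tag{13}$$

*outside at most one window $J=[t',t'']$. Here $t''$ is the end of the first kick that starts at or after $t'$, or $\infty$ if there are no kicks. Moreover,*

$$\|q(t')\|\le e^{-(t'-s)}\|p(s)\|+1,\qquad \sup_J\|p\|\le1+\sup_J\|q\|.\tag{14}$$

***Proof:*** Let $V_k$ bound $\|v\|+\|\dot q\|$ on $I_k$, and let $Q_k=\max_{[0,t_k+\tau_k]}\|q\|$. Set

$$\rho_k=\min\Big\{1,\frac{L_k}{4V_k},\frac{L_k\tau_k}{8}\Big\},\qquad\beta_k=V_k+L_k+\frac{4(Q_k+1)}{\tau_k}.$$

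On $I_k$, let $\rho=\rho_k$ and $\beta=1+e^{t^2}+\beta_k$. At all other times, let $\rho=1$ and $\beta=1+e^{t^2}$. Define

$$f(t,p)=\chi v(t)-(1-\chi)\beta(t)p,\qquad \chi=\max\Big\{0,\ 1-\frac{\|p-q(t)\|}{\rho(t)}\Big\}.$$

Then (12) holds. Choose $s_0$ so that the envelope is at most $e^{t^2}$ for $t\ge s_0$, and at most $L_k/4$ on every $I_k$ with $t_k\ge s_0$. For $t\ge s_0$,

$$\tfrac{d}{dt}\|p\|\le-\|p\|\quad\text{whenever }\chi=0\text{ and }\|p\|\ge1.\tag{15}$$

Since $\chi=0$ for $\|p\|\le2$, the closed unit ball is forward invariant after $s_0$.

Let $t'$ be the first time at which $\|p-q\|\le1$. By (15), inequality (13) holds up to $t'$, and forever if there is no such time. Since $\|p(t')\|\ge2$, the first part of (14) follows. The second follows from (15), because $\chi=0$ whenever $\|p\|\ge1+\|q\|$.

Let $I_k$ be the first kick with $t_k\ge t'$. It remains to show that $p$ is in the unit ball by the end of $I_k$. Suppose instead that $\|p\|>1$ throughout $I_k$, and put $y=\|p\|-\|q\|$. Then

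$$\dot y=\chi(\hat p^\top v-\hat q^\top\dot q)+(1-\chi)(-\beta\|p\|-\hat q^\top\dot q)+\hat p^\top\gamma.$$

If $\chi>0$, then $\|\hat p-\hat q\|\le2\|p-q\|/\|q\|\le\rho_k$, so the factor multiplying $\chi$ is at most $-3L_k/4$. The factor multiplying $1-\chi$ is at most $-L_k-4(Q_k+1)/\tau_k$.

Hence $\dot y\le-L_k/2$ on $I_k$, and $|y|<\rho_k$ for a total time of at most $4\rho_k/L_k\le\tau_k/2$. For the rest of $I_k$ we have $\chi=0$ and $\dot y\le-4(Q_k+1)/\tau_k$. Thus $y$ drops by at least $2Q_k+2$. This is impossible, because (14) gives $-Q_k\le y\le Q_k+1$. ∎

By (12), $\|p\|$ grows by at most a constant on $[0,s_0]$. To show that such a loop is resilient, it is therefore enough to check (3) for $s\ge s_0$.

We also record a consequence of (F1). Suppose $x_i-x_j=R_0\nu$ with $\|\nu\|=1$, and take $v_i=-L\nu$ and $v_j=0$. Then

$$\nu^\top(\Delta_i-\Delta_j)\ge L-\delta R_0/2.\tag{16}$$

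In particular, no filter keeps the corrections of all followers bounded independently of the commands.

**Theorem 1.** *Under Assumptions 1–3, the following are equivalent for a filter $\Psi$ in the sense of Definition 2.*

*(a) $\Psi$ preserves resilience.*

*(b) For all resilient loops, every solution of (5) with zero attack is bounded.*

*(c) $\Psi$ is hierarchical.*

*The ranking in (c) is unique.*

***Proof:*** Clearly (a) implies (b).

*(c) implies (a).* Fix an envelope $(c,\kappa)$ and a compact $K\subset\mathcal S$, and let $\kappa'=\max\{\kappa,m\delta\}$. While $i$ is a head, it obeys $\dot x_i=f_i+(\gamma_i+\Delta_i)$. By (6) and (7),

$$\|\gamma_i+\Delta_i\|\le(c+c_K^{-m})e^{\kappa't}.$$

Apply Lemma 2 with $s_0=0$ and the data (3) of this envelope. The errors are bounded uniformly over $K$. Together with (6), this shows that solutions exist for all time.

After a time $s_0(K)$, the perturbation lies in the envelope $(1,\kappa'+1)$, which does not depend on $K$. A second application of Lemma 2 gives an ultimate bound independent of $K$, reached in a time that is uniform over $K$.

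*(b) implies (c).* Call $i\in C$ *exempt in $C$* if, for some $m$, we have $\|\Delta_i\|\le g^{-m}$ whenever the cluster of $i$ is contained in $C$. Suppose every nonempty $C$ has an exempt member. Rank an exempt member of $\mathscr F$ highest, remove it, and repeat. Taking the largest of the exponents gives (7).

So if (c) fails, some nonempty $C$ has no exempt member. For each $i\in C$ and each $m$, there is then a pair $(x,v)$ for which the cluster $D$ of $i$ lies in $C$ and

$$\|\Delta_i(x,v)\|>g(x)^{-m}.\tag{17}$$

Parking the followers outside $D$ leaves $\Delta_i$ unchanged by (F3), and does not decrease $g$. Thus (17) persists, and it also persists when $D$ is translated.

Park the followers outside $C$ permanently in a shell $3\le\|p\|\le a-R-1$. We build a run in stages $k=1,2,\dots$, choosing a follower $i=i(k)$ cyclically from $C$. Stage $k$ starts at a time $s_k$, with $C$ spread and outside the ball of radius $a+k$. Choose

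$$m\ge kc_0+1+k(s_k+1)/\log2,$$

and take $(x,v)$ satisfying (17).

Translate $D$ so that $x_i$ is a positive multiple of $\Delta_i(x,v)$. Take this multiple so large that the excursion of Lemma 3 lies outside radius $a+k+1$. Choose parking places for $C\setminus D$ outside that radius too. Move to the start of the excursion in unit time, through spread configurations outside radius $a+k$, and perform the excursion.

The burst starts at a time $t_k\le s_k+1+c_0\log(1/g(x))$. The choice of $m$ gives $g(x)^{-m}\ge2e^{kt_k}$. By continuity, a sufficiently short burst satisfies

$$\hat x_i^\top\Delta_i\ge e^{kt_k}$$

throughout.

Along this run, every $i\in C$ has $\|x_i(t)\|\to\infty$, and the bursts with $i(k)=i$ are kicks satisfying (11). Apply Lemma 4 to $(q,v)=(x_i,v_i)$ for each follower, using no kicks for followers outside $C$. By (12), the run solves (5) for the resulting loops, with zero attack.

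These loops are resilient. For $i\notin C$ this follows from (13) and (14), since $q$ is constant. For $i\in C$, we have $\|q(t')\|\le\|p(s)\|+1$ and $\|q(t)\|\to\infty$. Hence $t'$, $t''$ and $\sup_J\|q\|$ are all bounded by nondecreasing functions of $\|p(s)\|$ alone. Then (13) and (14) give (3). Thus (b) fails.

*Uniqueness.* Two different rankings disagree on some pair $\{i,j\}$. When this pair forms a cluster, (7) would bound both corrections independently of the commands. That contradicts (16). ∎

**Remark 1.** For the loops just constructed, a bounded attack of finite duration can trigger the divergence from every safe initial state. The attacker dilates the team slowly until it is spread, and then moves it to $x(s_k)$ by time $s_k$, for some large $k$. The required signal is $\gamma_i=\dot x_i-f_i(t,x_i)$ on $[0,s_k]$ and zero afterward.

Consider next the joint minimum-norm filter [3], with its constraints faded out at range $R$:

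$$\min_w\sum_i(w_i-v_i)^\top W_i(w_i-v_i)\quad\text{s.t.}\quad2\varphi(r_{ij})(x_i-x_j)^\top(w_i-w_j)\ge-\delta(r_{ij}^2-d_s^2).\tag{18}$$

Here $W_i\succ0$, and $\varphi$ is continuous with values in $[0,1]$, equal to one up to $R_0$ and zero from $R$ on. The choice $W_i=(B_iB_i^\top)^{-1}$ corresponds to minimizing $\sum_i\|u_i-\bar u_i\|^2$.

**Corollary 1.** *No anonymous filter, meaning one that commutes with relabeling the followers, preserves resilience. Neither does (18), for any choice of weights.*

***Proof:*** An anonymous filter that is hierarchical for one ranking is hierarchical for all rankings. This contradicts uniqueness.

The minimizer of (18) is continuous, because the cost is strongly convex and $w=0$ is strictly feasible. The problem splits over clusters, and (F2) holds with $\eta=\delta/4$. So (18) is a filter. Its constraints are unchanged when a common velocity is added to a cluster. Therefore $W_i\Delta_i+W_j\Delta_j=0$ for a cluster $\{i,j\}$. By (16), both corrections are unbounded in $L$, so (7) fails for every ranking. ∎

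### C. Two unavoidable costs

A filter has *range* $\varrho$ if $\Psi_i$ uses only the states and commands of followers within distance $\varrho$ of $x_i$.

**Theorem 2.** *Under Assumptions 1–3, a resilience-preserving filter of range $\varrho$ exists, for some choice of $R_0$ and $R$, if and only if $\varrho>(N-1)d_s$.*

***Proof:*** If $\varrho>(N-1)d_s$, take $\Psi^\star$ with $R=\varrho/(N-1)$ and apply Lemma 1 and Theorem 1.

Conversely, a resilience-preserving filter is hierarchical. Place the followers on a line with $x_i-x_{i+1}=R_0\nu$, where $\|\nu\|=1$. Let $v_N=L\nu$, and set the other commands to zero. Summing (4) over consecutive pairs and using (7) gives

$$\nu^\top\Psi_1\ge L-g(x)^{-m}-(N-1)\delta R_0/2.$$

Hence $\Psi_1$ depends on $v_N$, and so $\varrho\ge(N-1)R_0>(N-1)d_s$. ∎

Thus no fixed range serves teams of all sizes. A straight chain also sets the first topological threshold for hard spheres in a box [17].

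Let $b^*(\Psi,\mu,b)$ be the supremum of $\limsup_{t\to\infty}\max_i\varepsilon_i(t)$ over all loops of type $(\mu,b)$, all EU-FDI attacks, and all solutions of (5).

**Theorem 3.** *Under Assumptions 1–3, every resilience-preserving filter satisfies*

$$b^*(\Psi,\mu,b)\le\mu^{N-1}b+\Lambda(\mu+\dots+\mu^{N-1}).\tag{19}$$

*If $\mu>1$, there is a constant $c^*$, independent of $b$, such that $b^*(\Psi,\mu,b)\ge\mu^{N-1}b-c^*$ for all sufficiently large $b$.*

***Proof:*** The filter is hierarchical. In the proof of Theorem 1, apply Lemma 2 from a sufficiently late time with $G(r)=\max\{\mu r,b\}$. Then (9) gives (19).

For the lower bound, we let each follower use its overshoot in turn while it drags all lower-ranked followers along.

*Rounds.* Take orthonormal vectors $\nu,\nu'$. Follower $i$ is at *level* $z\ge0$ when it is at $z\nu+8i(R+1)\nu'$. Followers that move along these parallel lanes do not interact.

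Suppose followers $1,\dots,j$ are at the same level and all followers are at rest. In a *round led by $j$*, follower $j$ visits each $i<j$ in turn:

1. It moves through spread configurations, outside the ball of radius $3$, to $x_i-R\hat x_i$.
2. It moves slowly to $x_i-R_0\hat x_i$.
3. The commands $v_i=-L\hat x_i$ and $v_j=0$ are applied for a short burst.
4. Both followers return slowly to their positions before the burst, and $j$ retraces its path.

By (7) and (16), a large $L$ and a short burst make $\hat x_i^\top\Delta_i$ as large as we wish throughout the burst. The duration of a round is bounded independently of $L$ and the level. Also, each follower stays within a fixed distance $c_1$ of $\lambda_i(t)\nu$. Here $\lambda_i(t)$ is its level, regarded as constant during a round.

*Cycles.* Put $c_2=c_1+\ell+1$, and define

$$z_{N+1}=0,\qquad z_N=b-c_2,\qquad z_j=\mu z_{j+1}-(1+\mu)c_2\quad(j<N).$$

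For large $b$, we have $z_{N+1}<z_N<\dots<z_1$.

A cycle consists of legs $j=N,\dots,1$. In leg $j$, followers $1,\dots,j$ advance from level $z_{j+1}$ to level $z_j$ in steps of length at most one. A round led by $j$ takes place at the start of the leg and after every step. After leg $1$, all followers return to level zero in unit time.

Repeat the cycle forever, with $\hat x_i^\top\Delta_i\ge e^{k^2}$ in the bursts of cycle $k$. The cycle durations are bounded, so these bursts satisfy (11). Apply Lemma 4 to each follower, with no kicks for follower $N$. The run then solves (5) with zero attack, and

$$\limsup_{t\to\infty}\varepsilon_1(t)\ge z_1-c_2=\mu^{N-1}b-O(1).$$

*Type of the loops.* Consider an attacked solution $p$ of loop $i$ that starts at $s\ge s_0$. By (14), on its window $J$,

$$\lambda_i(t')\le\varepsilon(s)+c_2,\qquad\varepsilon(t)\le\sup_J\lambda_i+c_2.$$

There are three cases.

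- If $i=N$, then $\varepsilon(t)\le z_N+c_2=b$ on $J$.
- Suppose $i<N$ and $J$ meets leg $i$. A kick occurs at level $z_{i+1}$ just before that leg, so $\lambda_i(t')\ge z_{i+1}$. Hence $\varepsilon(t)\le z_i+c_2=\mu(z_{i+1}-c_2)\le\mu\varepsilon(s)$ on $J$.
- Suppose $i<N$ and $J$ does not meet leg $i$. The level rises by at most one before the next kick ends. Hence $\varepsilon(t)\le\varepsilon(s)+2c_2+1$ on $J$.

The last estimate also holds outside $J$, by (13). Its right side is at most $\max\{\mu\varepsilon(s),b\}$ once $b\ge(2c_2+1)\mu/(\mu-1)$. This proves the first part of (3).

Finally, (14) and $\|q\|\ge3$ give $t'-s\le\log\|p(s)\|$. For $i<N$ the windows have bounded length, and for $i=N$ we have $\varepsilon\le b$ on the window. With (13), this proves the second part of (3). All the loops therefore have type $(\mu,b)$. ∎

### D. Time-invariant controllers and bounded attacks

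The loops of Lemma 4 are tailored to the filter and have large time-varying gains. A ranking is also needed for ordinary controllers, if the filter must tolerate every attack signal that the followers tolerate individually. Write $\operatorname{sat}(p)=p/\max\{1,\|p\|\}$.

**Theorem 4.** *Let Assumptions 1–3 hold. Suppose $\Psi$ is strictly hierarchical and, for given signals $\gamma_i$, all solutions of $\dot p=f_i(t,p)+\gamma_i(t)$ satisfy (3). Then the solutions of (5) exist for all time and have UUB errors.*

*If the filter $\Psi$ is not strictly hierarchical, then both of the following hold.*

*(a) There are loops $f_i(p)=\sigma_i\operatorname{sat}(\bar A_ip)$, with $\sigma_i>0$ and $\bar A_i$ Hurwitz, and bounded attacks under which each loop satisfies (3), such that (5) has an unbounded solution.*

*(b) There is a family of linear Hurwitz loops and uniformly bounded periodic attacks that satisfy (3) with one fixed $G$ and $b$, for which the limiting error in (5) is arbitrarily large. The function $T$ varies within the family.*

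***Proof:*** The first statement follows from Lemma 2 and (6), since heads are uncorrected.

Suppose $\Psi$ is not strictly hierarchical. As in Theorem 1, there is a nonempty set $C$ in which every $j$ has $\Delta_j\neq0$ for some $(x,v)$ at which its cluster lies in $C$. Fix a spread reference configuration of $C$, and park the other followers far away.

By Lemma 3, each $j\in C$ has a run from the reference configuration to itself whose accumulated corrections $E_i^{(j)}=\int\Delta_i\,dt$ satisfy $E_j^{(j)}\ne0$. Concatenate $k^j$ copies of the $j$th run, for all $j\in C$. The total $E_i=\sum_jk^jE_i^{(j)}$ is a nonzero vector polynomial in $k$. For a large integer $k$, we therefore have $E_i\ne0$ for every $i\in C$.

Choose a unit vector $F$ parallel to none of the $E_i$. For any $\bar v$ linearly independent of $F$, there is a Hurwitz matrix $\bar A$ with $\bar AF=\bar v$. To obtain it, set $\bar A\bar v=-F-2\bar v$, and set $\bar A=-I$ on a complement of the span of $F$ and $\bar v$. All its eigenvalues equal $-1$.

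*(a)* Append a rigid translation of unit duration, so that the run has total duration $P$ and displacement $PF$. Repeat it forever, which (F3) permits. Then $x_i(t)=tF+\tilde x_i(t)$ with $\tilde x_i$ periodic. The command $v_i$ is periodic with mean $\bar v_i=F-E_i/P$, which is linearly independent of $F$.

Choose Hurwitz matrices with $\bar A_iF=\bar v_i$, and let $\sigma_i=\|\bar v_i\|$. Then $f_i(x_i(t))\to\bar v_i$. The run solves (5) under the bounded attack

$$\gamma_i=v_i-f_i(x_i)=\dot z_i+o(1),\qquad z_i(t)=\int_0^t(v_i-\bar v_i)\,ds,$$

and $z_i$ is bounded.

For a solution $p$ of the individual loop under this attack, $y=p-z_i$ obeys $\dot y=f_i(y+z_i)+o(1)$. Let $V=(y^\top Qy)^{1/2}$, where $Q\bar A_i+\bar A_i^\top Q=-I$. Then $\dot V$ is always bounded, and it is below a negative constant once $t$ and $\|y\|$ are large. This gives (3).

Each $j\notin C$ rests at a point $p_j$ far from the line $\mathbb RF$. For it, use $f_j(p)=\operatorname{sat}\big(-p/(2\|p_j\|)\big)$ and the constant attack $-f_j(p_j)$. This attack has norm $1/2$, so (3) holds again.

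*(b)* Repeat the closed run without the translation. This gives a periodic run $\tilde x$, of period $P$ say, with mean commands $\bar v_i=-E_i/P$. Shift it to $x_i=F/\omega+\tilde x_i$, with $\omega>0$ small. Let $f_i(p)=\omega\bar A_ip$, where $\bar A_i$ is Hurwitz and $\bar A_iF=\bar v_i$.

With $z_i$ defined as before, the required attack is $\gamma_i=\dot z_i-\omega\bar A_i\tilde x_i$. Under it, $y=p-z_i$ obeys

$$\dot y=\omega\bar A_i(y+z_i-\tilde x_i).$$

Variation of constants gives (3) with $G$ and $b$ independent of $\omega$. Followers outside $C$ use $f_j(p)=-p$ and $\gamma_j=p_j$, for fixed parking places $p_j$. The filtered errors in $C$ stay above $1/\omega-O(1)$. ∎

### E. A complete SAAR controller

We now combine (8) with the observer structure of [1], using a prescribed gain in place of the adaptive one. With $a_{ij}\ge0$ the digraph weights, let

$$\begin{aligned}\xi_i&=\sum_{j\in\mathscr F}a_{ij}(\zeta_j-\zeta_i)+\sum_{r\in\mathscr L}a_{ir}(x_r-\zeta_i),\\ \dot\zeta_i&=S\zeta_i+e^{t^2}\xi_i+\gamma_i^{ol},\\ u_i^r&=B_i^+\big[(S-A_i)x_i-e^{t^2}(x_i-\zeta_i)\big].\end{aligned}\tag{20}$$

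**Corollary 2.** *Under Assumptions 1–3, apply (20) followed by $\Psi^\star$. For every $x(0)\in\mathcal S$ and all EU-FDI attacks $\gamma_i^{ol}$ and $\gamma_i^a$, the solution exists for all time, is collision-free, and satisfies*

$$\limsup_{t\to\infty}\varepsilon_i(t)\le(N-1)^2R.$$

***Proof:*** Let $H$ be the follower block of the Laplacian. We use a standard consequence of Assumption 1 [19]: the matrix $-H$ is Hurwitz, and $\xi=-(H\otimes I_n)(\zeta-\bar\zeta)$, where each $\bar\zeta_i$ is a fixed convex combination of the leader states.

Put $\tilde\zeta=\zeta-\bar\zeta$ and $V=(\tilde\zeta^\top(Q\otimes I_n)\tilde\zeta)^{1/2}$, where $QH+H^\top Q=I$. For some positive constants $k_1,k_2,k_3$,

$$\dot V\le-(k_1e^{t^2}-k_2)V+k_3\|\gamma^{ol}\|.$$

Hence $\tilde\zeta\to0$.

The loop of follower $i$ is $f_i=Sp-e^{t^2}(p-\zeta_i)$. Let $\pi$ be the point of the hull nearest to $p(t)$. For small $h>0$, the point $e^{Sh}[\pi+he^{t^2}(\bar\zeta_i-\pi)]$ lies in the hull at time $t+h$. Comparing it with $p(t+h)$ gives, almost everywhere,

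$$\dot\varepsilon\le-(e^{t^2}-\|S\|)\varepsilon+e^{t^2}\|\tilde\zeta_i\|+\|\gamma\|.$$

For any $b>0$, it follows that $\dot\varepsilon\le-\varepsilon$ whenever $\varepsilon\ge b$ and $t$ is large. The same inequality bounds the growth at earlier times. So $f_i$ has type $(1,b)$ for every $b>0$. Apply Theorem 1 and (19), and let $b\to0$. ∎

## IV. Illustrative Examples

**Example 1 (divergence under shared responsibility).** Take two planar followers with $B_i=I$ and one leader resting at the origin. Let $f_i(t,p)=k(t)\bar A_ip$, where

$$\bar A_1=\begin{bmatrix}1&3\\-1&-2\end{bmatrix},\qquad\bar A_2=\begin{bmatrix}1&-3\\1&-2\end{bmatrix}.$$

Both matrices have trace $-1$ and determinant $1$. The loops are exponentially stable for $k=1$. For $k=e^{t^2}$ they are resilient, by a Lyapunov estimate like the one in Corollary 2.

Apply (18) with $W_i=I$ and no attack. Start from $x_1=(a,y)$ and $x_2=(a,-y)$, where $a\ge0$ and $y>d_s/2$. The commands are $k\,(a+3y,\mp(a+2y))$. The filter changes only their second components, and by opposite amounts. The symmetry therefore persists, and safety keeps $y>d_s/2$. Hence

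$$\dot a=k(a+3y)\ge k(a+3d_s/2),$$

and the pair escapes at least exponentially fast. The same calculation applies without the fade-out, that is, for $\varphi\equiv1$. Under $\Psi^\star$, the errors of these loops are UUB by Theorem 4.

**Example 2 (infeasibility of the sequential QP).** The scheme of [1] fixes the inputs in decreasing order of index. Place follower $1$ at the origin and followers $2$ and $3$ at $\pm r\nu$, where $r>d_s$ and $\|\nu\|=1$. Give the outer followers the commands $\mp s\nu$, where

$$\delta(r^2-d_s^2)<2rs\le\delta(r^2-d_s^2/4).$$

The pair $(2,3)$ satisfies (4), so neither command is changed. The constraints for $(1,2)$ and $(1,3)$ add up to $2rs\le\delta(r^2-d_s^2)$, which is false. The QP of follower $1$ is therefore infeasible. In (8), a higher-ranked follower can also yield to the head on behalf of a lower-ranked member of its cluster, which avoids this conflict.

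## V. Conclusion

This paper has characterized the continuous, memoryless, local CBF filters that can be placed behind arbitrary resilient controllers of fully actuated followers. They are exactly the hierarchical filters, and one has been given in closed form. Every such filter needs an information range above $(N-1)d_s$, and its worst-case error grows like $\mu^{N-1}$ times the individual bound when $\mu>1$ and that bound is large. A design that avoids these costs must restrict the controllers or leave this class of filters. Filters with memory, underactuated followers, input constraints, and attacks injected after the filter are not covered by these results.
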